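# Linearly convergent feasible descent for copositive programming with exponentially many columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Jarre and Rendl proved that a feasible descent method over the cone of completely positive $n\times n$ matrices has optimal limit points, provided that an intractable subproblem is solved globally at each step. We remove this proviso and obtain rates, by attaching the columns of the factor to the $2^n-1$ possible supports. Suppose that the copositive program is strictly feasible, and that a feasible factorization with a nonzero column for each support is given. Then linear subproblems, of a size independent of the accuracy, solve both programs at a linear rate that depends only on $n$. The original subproblems, after addition of a vanishing linear term, need only be solved to stationarity, and the error is $O(1/j)$. With the Frobenius regularization of the factor and almost every right-hand side, no additional term is needed, and the whole sequence converges linearly to a global solution. For the last two results, none of the supports can be omitted.

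**Key words:** Copositive programs, completely positive factorization, feasible descent, linear convergence

## 1 Copositive programs and feasible descent

Let $n\ge2$, let $\mathcal C$ be the cone of copositive $n\times n$ matrices, and let $\mathcal C^*=\{VV^\top:V\ge O\}$ be its dual, the completely positive cone. Given a symmetric matrix $C$, a vector $b\in\mathbb R^m$ and a linear map $\mathcal A$ from the symmetric matrices to $\mathbb R^m$, we study the pair

$$\sup\{b^\top y:\ S=C-\mathcal A^*(y)\in\mathcal C\},\tag{1}$$

$$z^*=\inf\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\in\mathcal C^*\}.\tag{2}$$

Bomze, Jarre and Rendl [5] fix $\varepsilon\in(0,1)$ and obtain $X^{j+1}$ from a feasible $X^j$ by solving

$$\min\{\varepsilon\langle C,X\rangle+(1-\varepsilon)\|X-X^j\|_j^2:\ \mathcal A(X)=b,\ X\in\mathcal C^*\}.\tag{3}$$

Their main result [5, Theorem 2.1] says that every limit point solves (2), if the norms satisfy

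$$\|H\|_j^2\le M\|H\|^2\quad\text{for all } H \text{ and } j.\tag{4}$$

Problem (3) still involves $\mathcal C^*$, for which even membership is NP-hard [11]. The algorithm implemented in [5] therefore substitutes $X=VV^\top$, regularizes by $\|V-V^j\|^2$, and computes local solutions. The theorem does not cover this algorithm. In [5, Section 2.6] it is left open whether some finite, or polynomial, number of columns allows convergence to any given point of $\mathcal C^*$.

To our knowledge, this gap has not been closed. Proximal point theory [17, 6, 13] gives convergence results and rates for (3), but still requires optimization over $\mathcal C^*$. Applied to the factor $V$, it yields only critical points [2]. The guarantees for factorized semidefinite programs [7] do not extend to nonnegative factors, where nonglobal local minima can survive the addition of columns [23]. Chizat [9], following Chizat and Bach [10], proves global linear convergence of a related particle method. His result concerns smooth problems without equations, assumes a unique, sparse and nondegenerate solution, and needs a number of particles that depends on the instance. For the inner approximations of $\mathcal C^*$ in [8, 22, 15], convergence is guaranteed by letting their size grow with the accuracy.

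The purpose of this paper is to prove convergence to a global solution without solving any subproblem over $\mathcal C^*$. Assume that (1) is strictly feasible, and that the starting factorization has a nonzero column for each of the $2^n-1$ supports. Such a start exists under the Slater condition for (2) assumed in [5]. We prove the following.

- Problem (3) can be replaced by linear programs of bounded size. On every instance, $O(n^22^n)$ of them per binary digit of accuracy, after an initial phase, give feasible solutions of both (1) and (2) (Theorem 2.1).
- For arbitrary norms satisfying (4), stationary points of the factorized subproblems suffice, once a vanishing linear term is added. The error is $O(1/j)$ (Theorem 2.2).
- For almost every $b$, the subproblems implemented in [5] need no change other than the prescribed supports. Any descending sequence of their stationary points converges linearly to a global solution. For $m=1$ this holds for all $b\ne0$ (Theorem 2.3).

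These are results about feasible descent. We do not claim a better worst-case running time than that of the ellipsoid method [16] with an exhaustive copositivity test.

### 1.1 Outline and notation

Section 1.2 contains two lemmas on supports. The three theorems are proved in Sections 2.1 to 2.3. Section 2.4 shows that the last two need every support, and Section 2.5 discusses the starting point.

**Notation:** We write $e$ for the all-ones vector, $J=ee^\top$, and $\|\cdot\|$ for the Frobenius norm. The letters $I,K$ denote nonempty subsets of $\{1,\dots,n\}$, and $k=2^n-1$ is their number. The set $\mathbb R^I_+$ consists of the nonnegative vectors that vanish outside $I$. Put

$$\mathcal V=\{V=(v_I)_I\in\mathbb R^{n\times k}:\ v_I\in\mathbb R_+^I\text{ for all }I\},\qquad \mathcal F=\{V\in\mathcal V:\ \mathcal A(VV^\top)=b\}.$$

The sum of the entries of $V\in\mathcal V$ is $|V|$, so that $\|V\|^2\le|V|^2\le k\langle J,VV^\top\rangle$. The error of a feasible $X$ is $\delta(X)=\langle C,X\rangle-z^*$, and $\delta(V)$ stands for $\delta(VV^\top)$.

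Throughout, (1) is strictly feasible and $X^0$ is feasible for (2). Then (2) has an optimal solution, and there is no duality gap. Fix $S^\circ=C-\mathcal A^*(y^\circ)$ and $\gamma>0$ with $S^\circ-\gamma J\in\mathcal C$, and a positive number $\Gamma\ge\langle S^\circ,X^0\rangle$. For feasible $X$ we have $\langle S^\circ,X\rangle=\delta(X)+z^*-b^\top y^\circ$, with $z^*\ge b^\top y^\circ$. Hence

$$\delta(X^0)\le\Gamma,\qquad \gamma\langle J,X\rangle\le\Gamma+\delta(X).\tag{5}$$

### 1.2 Supports and chains

The use of one vector for each support goes back to Gaddum's copositivity test [14]. Our first lemma is a quantitative primal form of this idea. It is also related to the simplicial partitions of [8].

**Lemma 1.1** *Let $V\in\mathcal V$ have no zero column. Every $Z\in\mathcal C^*$ can be written as*

$$Z=\sum_I\alpha_Iv_Iv_I^\top+\sum_{K\subsetneq I}\beta_{IK}(v_Iv_K^\top+v_Kv_I^\top)$$

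*with nonnegative coefficients such that $\sum_{K\subsetneq I}\beta_{IK}\le\frac n2\sum_I\alpha_I$.*

**Proof.** By additivity, we may assume $Z=zz^\top$ with $z\ge0$, $z\neq0$. Let $I$ be the support of $z$. Subtract from $z$ the largest multiple of $v_I$ that leaves a nonnegative vector. The support becomes strictly smaller. Repeating this, we get $z=\sum_{l=1}^rh_lv_{I_l}$ with $h_l>0$, $I_1\supsetneq\dots\supsetneq I_r$ and $r\le n$. Now expand $zz^\top$ and use $\sum_{l<l'}h_lh_{l'}\le\frac{r-1}2\sum_lh_l^2$. □

The second lemma uses plane rotations, a standard tool for completely positive matrices; see [3]. We need the fact that no entry of the factor decreases.

**Lemma 1.2** *For $V\in\mathcal V$ and $Z\in\mathcal C^*$ there is $W\in\mathcal V$ with $W\ge V$ and $WW^\top=VV^\top+Z$.*

**Proof.** It suffices to treat $Z=zz^\top$ with $z\ge0$. We use induction on the size of the support $I$ of $z$, the case $z=0$ being trivial. Put $v=v_I$. If $v=0$, replace this column by $z$. Otherwise let $\tau=\min\{z_i/v_i:v_i>0\}$ and

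$$v'=\frac{v+\tau z}{\sqrt{1+\tau^2}},\qquad z'=\frac{z-\tau v}{\sqrt{1+\tau^2}}.$$

Then $v'\in\mathbb R^I_+$, $0\le z'\le z$, and $v'v'^\top+z'z'^\top=vv^\top+zz^\top$. The diagonal of this identity gives $v'\ge v$. Replace $v$ by $v'$, and apply the induction hypothesis to $z'$, whose support is smaller than $I$. □

Taking $V=O$ shows that every matrix in $\mathcal C^*$ has a factor in $\mathcal V$.

## 2 Feasible descent with prescribed supports

### 2.1 Working in $X$ space – linear subproblems

We store a feasible matrix in the form

$$X=\sum_IX_I,\qquad X_I=\sum_{u\in U_I}x_{I,u}\,uu^\top,\qquad w_I=\langle J,X_I\rangle=\sum_{u\in U_I}x_{I,u}.\tag{6}$$

Here $U_I$ is a finite nonempty set of vectors $u\in\mathbb R^I_+$ with $e^\top u=1$, and all $x_{I,u}$ are positive. Let $\mathcal K_I\subset\mathcal C^*$ be the polyhedral cone generated by the matrices $gg^\top$, where either $g\in U_I$ or

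$$g=\sqrt{w_I}\,u+\tfrac1n\sqrt{w_K}\,u',\qquad u\in U_I,\ u'\in U_K,\ K\subsetneq I.$$

All these vectors lie in $\mathbb R^I_+$. Put $a=1/(6n^2)$. The next lemma shows that the cones $\mathcal K_I$ allow a step in every completely positive direction, with a fixed total relative gain in the weights $w_I$.

**Lemma 2.1** *For every nonzero $Z\in\mathcal C^*$ there are $\theta>0$, $X_I'\in\mathcal K_I$ and $\xi\in\mathbb R^k$ such that*

$$\sum_IX_I'=X+\theta Z,\qquad \langle J,X'_I\rangle\ge(1+\xi_I)w_I,\qquad \sum_I\xi_I\ge a,\qquad\sum_I|\xi_I|\le3a.$$

**Proof.** Select one $u_I\in U_I$ for each $I$, put $v_I=\sqrt{w_I}\,u_I$, and apply Lemma 1.1. Since $Z\ne O$, we have $\sum_I\alpha_I>0$. Define

$$\theta=\frac{2a}{\sum_I\alpha_I},\qquad p_I=\theta\sum_{K\subsetneq I}\beta_{IK},\qquad q_I=\theta\sum_{K\supsetneq I}\beta_{KI}.$$

Then $\sum_Ip_I=\sum_Iq_I\le na$. With $g_{IK}=v_I+v_K/n$, put

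$$X_I'=\Big(1+\theta\alpha_I-np_I-\frac{q_I}n\Big)v_Iv_I^\top+n\theta\sum_{K\subsetneq I}\beta_{IK}\,g_{IK}g_{IK}^\top .$$

The first coefficient is at least $1-n^2a-a>0$, so $X'_I\in\mathcal K_I$. The identity

$$n\,g_{IK}g_{IK}^\top=n\,v_Iv_I^\top+(v_Iv_K^\top+v_Kv_I^\top)+\tfrac1n v_Kv_K^\top$$

gives $\sum_IX_I'=\sum_Iv_Iv_I^\top+\theta Z$. As $(e^\top g_{IK})^2\ge w_I$, we have $\langle J,X_I'\rangle\ge(1+\xi_I)w_I$ for $\xi_I=\theta\alpha_I-q_I/n$. Moreover, $\sum_I\xi_I\ge2a-a$ and $\sum_I|\xi_I|\le2a+a$.

Finally, average $(\theta,X'_I,\xi)$ over all selections, choosing $u\in U_I$ with probability $x_{I,u}/w_I$. The average of $v_Iv_I^\top$ is $X_I$, and the other properties are preserved by convexity. □

We now replace (3) by the following problem, where $\nu>0$ and $X'=\sum_IX'_I$:

$$\begin{array}{rl} d=\max & \sum_I\xi_I-\frac1\nu\langle C,X'-X\rangle\\[2pt] \text{s.t.}&\mathcal A(X')=b,\\ &X_I'\in\mathcal K_I,\quad\langle J,X_I'\rangle\ge(1+\xi_I)w_I\quad\text{for all }I,\\ &\sum_I|\xi_I|\le3a.\end{array}\tag{7}$$

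This is a linear program in $\xi$ and the coefficients of the generators. It is feasible (take $X'_I=X_I$ and $\xi=0$), and bounded because $z^*$ is finite. By linear programming duality, there is a multiplier $y$ for the equations such that $S=C-\mathcal A^*(y)$ satisfies

$$\nu\sum_I\xi_I-\langle S,X'-X\rangle\le\nu d\tag{8}$$

whenever $(X'_I,\xi)$ obeys the last two lines of (7).

**Algorithm 2.1 (Descent by linear programs).**
*Input: a feasible $X=X^0$ in the form (6), with one vector in each $U_I$. Set $\nu=\Gamma/k$.*

1. *Solve (7).*
2. *If $d\ge a$, replace each $X_I$ by $X'_I$, written in the form (6) with the normalized generators of $\mathcal K_I$. By Carathéodory's theorem, retain at most $m+k+1$ vectors in total, without changing $\mathcal A(X)$, $\langle C,X\rangle$ or any $w_I$.*
3. *If $d<a$, output $(X,y)$ and halve $\nu$.*
4. *Go to Step 1.*

The weights $w_I$ stay positive because $3a<1$. Each program (7) has $O((m+k)^2)$ variables.

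**Theorem 2.1** *Let (1) be strictly feasible, let $w^0$ be the smallest initial weight $w_I$, and put $\kappa=\Gamma/(\gamma kw^0)$. For every $h\ge1$, Algorithm 2.1 produces its $h$-th output $(X,y)$ after at most*

$$n^2(2^n-1)\,(17h+12\log\kappa)$$

*linear programs. The matrix $X$ is feasible for (2), the vector $y$ is strictly feasible for (1), and*

$$\langle C,X\rangle-b^\top y\le3\,\Gamma\,2^{-h}.$$

*In particular, every limit point of the output matrices solves (2).*

**Proof.** Consider an output step, so that $d<a$. For a nonzero $Z\in\mathcal C^*$, insert the point of Lemma 2.1 into (8). This gives $\theta\langle S,Z\rangle\ge\nu(a-d)>0$. Hence $S$ is strictly copositive.

Next insert $X'_I=(1-\tau)X_I$ and $\xi_I=-\tau$, with $\tau=3a/k$. This gives $\tau\langle S,X\rangle\le\nu(d+3a)$, and so

$$\delta(X)\le\langle C,X\rangle-b^\top y=\langle S,X\rangle\le\tfrac43k\nu.\tag{9}$$

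At the $h$-th output, $k\nu=2^{1-h}\Gamma$. This proves the bound on the gap.

To count the steps, consider

$$\Psi=\frac{\delta(X)}\nu-\sum_I\log w_I .$$

Initially, $\Psi\le k-k\log w^0$ by (5). Concavity of the logarithm, (5) and $\nu\le\Gamma/k$ give

$$\sum_I\log w_I\le k\log\frac{\Gamma+\delta(X)}{\gamma k}\le k\log\frac\Gamma{\gamma k}+\frac{\delta(X)}\nu .$$

Thus $\Psi$ never falls more than $k(1+\log\kappa)$ below its initial value.

We have $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, and $a\le\frac1{24}$. Hence Step 2 changes $\Psi$ by at most

$$\Big(\sum_I\xi_I-d\Big)-\sum_I(\xi_I-\xi_I^2)\le-a+9a^2\le-\frac a2 .$$

By (9), Step 3 increases $\Psi$ by at most $4k/3$. Before the $h$-th output, Step 2 is therefore executed at most

$$\frac{2k}a\Big(1+\log\kappa+\frac43(h-1)\Big)\le n^2k\,(16h+12\log\kappa)$$

times. Adding the $h$ output steps completes the proof. □

**Remark 2.1** No uniqueness, strict complementarity or growth condition is used. The quantity that descends in Step 2 is $\Psi$, not necessarily the objective. Counting by a logarithmic potential is borrowed from interior point methods [19]. Semidefinite programs have been treated by sequences of diagonally dominant inner approximations in [1, 21]. Lemma 2.1 is what makes such an approach work for $\mathcal C^*$.

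### 2.2 Working in $V$ space – stationary points suffice

We return to regularized subproblems. A point $W\in\mathcal F$ is *stationary* for a function $\phi$ if

$$\phi(W')\ge\phi(W)-o(\|W'-W\|)\qquad\text{as }W'\to W\text{ in }\mathcal F.$$

Local minimizers are stationary, and so are KKT points when $\phi$ is smooth. A *descent step for $\phi$ from $V$* is any stationary point $W$ with $\phi(W)\le\phi(V)$.

For $\mu>0$ put

$$f_\mu(V)=\delta(V)-\mu|V|.$$

The unknown constant $z^*$ in $\delta$ has no influence on the steps.

**Lemma 2.2** *If $W\in\mathcal F$ and $f_\mu(W)>0$, then there are points $W'\in\mathcal F\setminus\{W\}$, arbitrarily close to $W$, with $f_\mu(W')\le f_\mu(W)-\mu\|W'-W\|$.*

**Proof.** Let $X^*$ solve (2), and let $\theta\in(0,1)$. By Lemma 1.2 there is $D\in\mathcal V$ such that $W'=\sqrt{1-\theta}\,W+D$ satisfies

$$W'W'^\top=(1-\theta)WW^\top+\theta X^*.$$

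Then $W'\in\mathcal F$ and $\delta(W')=(1-\theta)\delta(W)<\delta(W)$. Taking traces and using $\langle W,D\rangle\ge0$, we get $\|D\|^2\le\theta\operatorname{trace}X^*$. So $W'\to W$ as $\theta\to0$.

Put $\sigma=1-\sqrt{1-\theta}$. Since $2\sigma/\theta\to1$ and $\delta(W)>\mu|W|$, we have $\theta\delta(W)\ge2\mu\sigma|W|$ for small $\theta$. Therefore

$$f_\mu(W')-f_\mu(W)=-\theta\delta(W)+\mu\sigma|W|-\mu|D|\le-\mu(\sigma|W|+|D|)\le-\mu\|W'-W\|.\qquad\square$$

Let $B=\sqrt{3k\Gamma/\gamma}$ and $L>0$. At step $j$ we allow any regularizer $r_j^2$ such that

$$r_j\ge0,\qquad r_j(V^j)=0,\qquad r_j\text{ is $L$-Lipschitz on }\{V\in\mathcal F:|V|\le2B\}.\tag{10}$$

The regularizer of (3) corresponds to $r_j(V)=\sqrt{(1-\varepsilon)/\varepsilon}\,\|VV^\top-X^j\|_j$. Under (4) it satisfies (10) with $L=4B\sqrt{M(1-\varepsilon)/\varepsilon}$. Fixed multiples of $\|V-V^j\|$ are covered as well.

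**Algorithm 2.2 (Descent by stationary points).**
*Input: a factor $V^0\in\mathcal F$ of $X^0$. Set $\mu_0=\Gamma/B$. For $j=0,1,\dots$:*

1. *Let $V^{j+1}$ be a descent step for $f_{\mu_j}+r_j^2$ from $V^j$.*
2. *If $r_j(V^{j+1})\le\mu_j/(4L)$, set $\mu_{j+1}=\mu_j/2$. Otherwise set $\mu_{j+1}=\mu_j$.*

**Theorem 2.2** *Let (1) be strictly feasible and let (10) hold. Then every run of Algorithm 2.2 is bounded and satisfies*

$$\delta(V^j)\le\frac{2\Gamma\,(1+192L^2k/\gamma)}{j+1}\qquad\text{for all }j\ge0.$$

**Proof.** First observe that

$$V\in\mathcal F,\quad\mu\le\mu_0,\quad f_\mu(V)\le\mu B\qquad\Longrightarrow\qquad|V|\le B.\tag{11}$$

Indeed, if $|V|>B$, then (5) gives the contradiction

$$\gamma|V|^2\le k(2\Gamma+\mu_0|V|)<3k\mu_0|V|=\gamma B|V|.$$

We show by induction that $f_{\mu_j}(V^j)\le\mu_jB$. For $j=0$ this follows from (5). Write $\mu=\mu_j$ and $W=V^{j+1}$. Step 1 gives

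$$f_\mu(W)+r_j(W)^2\le f_\mu(V^j)\le\mu B,\tag{12}$$

so $|W|\le B$ by (11). This settles the case in which $\mu$ is kept.

If $\mu$ is halved, then for $W'\in\mathcal F$ near $W$,

$$r_j(W')^2-r_j(W)^2\le\frac\mu2\|W'-W\|+L^2\|W'-W\|^2.$$

Stationarity and Lemma 2.2 now force $f_\mu(W)\le0$. Hence $f_{\mu/2}(W)\le\mu|W|/2\le\mu B/2$, which completes the induction. It follows that $|V^j|\le B$ and $\delta(V^j)\le2\mu_jB$ for all $j$.

While the parameter equals $\mu$, the values of $f_\mu$ lie in $[-\mu B,\mu B]$. By (12), each step that keeps $\mu$ lowers $f_\mu$ by at least $\mu^2/(16L^2)$. So at most $1+32L^2B/\mu$ indices have parameter $\mu$. If $\mu_j=2^{-p}\mu_0$, summation yields

$$j+1\le p+1+\frac{64L^2B}{\mu_j}\le\frac{\mu_0+64L^2B}{\mu_j}.$$

Together with $\delta(V^j)\le2\mu_jB$, this is the assertion. □

**Remark 2.2** Theorem 2.2 needs neither strict feasibility of (2) nor nonzero starting columns. Suppose that $X^0$ and some optimal solution have nonnegative factors with at most $s$ nonzero entries per column. Then Lemma 1.2 touches only sets $I$ with at most $s$ elements, and the theorem holds with these $O(n^s)$ columns.

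### 2.3 Linear convergence of the unmodified subproblems

The subproblem implemented in [5, problem (13)] is, on our set $\mathcal F$,

$$\min\{\delta(V)+\rho_j\|V-V^j\|^2:\ V\in\mathcal F\},\qquad\rho_j=(1-\varepsilon_j)/\varepsilon_j.\tag{13}$$

We assume $0<\rho_-\le\rho_j\le\rho_+<\infty$, and let $V^{j+1}$ be any descent step for (13) from $V^j$.

For a set $Q$ of positions, $T_Q$ denotes the matrix $T$ with all entries outside $Q$ set to zero. Let $Y$ be the feasible set of (1), and $N_Y(y)$ its normal cone at $y$. An *optimal factor* is a matrix $V\in\mathcal V$ such that $VV^\top$ solves (2).

**Lemma 2.3** *Fix $\mathcal A$ and $C$. Almost every $b\in\mathbb R^m$ has the following properties.*

*(a) For each $V\in\mathcal F$, with support $Q$, the map $y\mapsto(\mathcal A^*(y)V)_Q$ is injective.*

*(b) If $\bar y$ solves (1), then $b$ lies in the relative interior of $N_Y(\bar y)$.*

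*(c) For each optimal factor $\bar V$ there is a smooth map $b'\mapsto V(b')$, defined near $b$, such that $V(b)=\bar V$ and $V(b')$ is an optimal factor for the right-hand side $b'$.*

**Proof.** For each of the finitely many sets $Q$, apply Sard's theorem to $V\mapsto\mathcal A(VV^\top)$ on the space of matrices supported in $Q$. The adjoint of its derivative is $y\mapsto2(\mathcal A^*(y)V)_Q$. This gives (a).

By [12, Theorem 3.3], the union of the relative boundaries of all subdifferentials of a convex function is a null set. Applied to the indicator function of $Y$, this gives (b).

The set of pairs $(b',V)$, with $V$ an optimal factor for $b'$, is semialgebraic. It is therefore a finite union of smooth manifolds [4]. By Sard's theorem, almost every $b$ is a regular value of the projection $(b',V)\mapsto b'$ on each of them. A submersion has a smooth local section through each point, which gives (c). □

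We also use a result of Attouch, Bolte and Svaiter [2, Theorem 2.9]. Let $F$ be a semialgebraic extended-real function that is continuous on its closed domain. Let $(x^j)$ be bounded, and suppose that for some $c_1,c_2>0$ and all $j$,

$$F(x^{j+1})+c_1\|x^{j+1}-x^j\|^2\le F(x^j),\qquad\operatorname{dist}(0,\partial F(x^{j+1}))\le c_2\|x^{j+1}-x^j\|,\tag{14}$$

where $\partial$ is the limiting subdifferential. Then $(x^j)$ converges.

**Theorem 2.3** *Fix $\mathcal A$ and $C$ such that (1) is strictly feasible. For almost every $b$, and for every $b\ne0$ if $m=1$, the following holds. If $V^0\in\mathcal F$ has no zero column, then every sequence of descent steps for (13) converges R-linearly to an optimal factor. Its Lagrange multipliers converge R-linearly to a solution of (1). Moreover, there is $q<1$, depending on the sequence, such that*

$$\delta(V^{j+1})\le q\,\delta(V^j)\qquad\text{for all large }j.$$

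**Proof.** Let $b$ be as in Lemma 2.3. Below, $c$ denotes positive constants independent of $j$.

*Step 1: convergence.* The descent condition reads

$$\delta(V^{j+1})+\rho_j\|V^{j+1}-V^j\|^2\le\delta(V^j).\tag{15}$$

By (5), the sequence is bounded. Let $F$ be $\delta$ plus the indicator function of $\mathcal F$. Stationarity gives $2\rho_j(V^j-V^{j+1})\in\partial F(V^{j+1})$. So (14) holds, and $V^j$ tends to some $\bar V\in\mathcal F$. Let $\bar Q$ be its support.

Property (a) is the linear independence constraint qualification on $\mathcal F$. Hence each $V^j$ with $j\ge1$ is a KKT point of its subproblem. With $P=\{(i,I):i\in I\}$, this means that for some $S^j=C-\mathcal A^*(y^j)$ and $N^j\in\mathcal V$,

$$(S^jV^j)_P=N^j+R^j,\qquad\langle N^j,V^j\rangle=0,\qquad R^j:=\rho_{j-1}(V^{j-1}-V^j).\tag{16}$$

For large $j$, the matrix $V^j$ is positive on $\bar Q$, and so $(\mathcal A^*(y^j)V^j)_{\bar Q}=(CV^j-R^j)_{\bar Q}$. Since $R^j\to O$, property (a) at $\bar V$ shows that $y^j$ tends to some $\bar y$. Put $\bar S=C-\mathcal A^*(\bar y)$. Then

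$$N^j\to(\bar S\bar V)_P\ge O,\qquad\langle\bar S,\bar V\bar V^\top\rangle=0.$$

*Step 2: optimality.* If $v_I^j=0$, then column $I$ of (16) forces $v_I^{j-1}=0$. So no iterate has a zero column.

Suppose that $\bar S$ is not copositive. We show that some column must then grow, in the spirit of [10]. Let $p$ minimize $x^\top\bar Sx$ on the standard simplex, and let $I$ be its support. The optimality conditions give $(\bar Sp)_i=p^\top\bar Sp<0$ for all $i\in I$. Thus $(S^jp)_i\le-c$ for $i\in I$ and large $j$.

Put $\pi_j=p^\top v_I^j>0$. Multiplying column $I$ of (16) by $p^\top$, we obtain

$$\rho_{j-1}(\pi_j-\pi_{j-1})\ge-p^\top S^jv_I^j\ge c\,\pi_j$$

for large $j$. Hence $\pi_j\to\infty$, which contradicts boundedness.

So $\bar S\in\mathcal C$. By complementarity, $\bar V\bar V^\top$ and $\bar y$ are optimal, and

$$\delta(V)=\langle\bar S,VV^\top\rangle\qquad\text{for all }V\in\mathcal F.$$

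*Step 3: directions along which $\bar y$ stays optimal.* Let $\mathcal U$ be the linear span of $N_Y(\bar y)$, and let $u\in\mathcal U$. By (b), $\bar y$ solves (1) with $b+tu$ in place of $b$, for small $|t|$. Let $V_t=V(b+tu)$ be given by (c). There is no duality gap, so $\langle\bar S,V_tV_t^\top\rangle=0$. Every column of $V_t$ therefore minimizes $x^\top\bar Sx$ on $\mathbb R^n_+$, which implies $\bar SV_t\ge O$.

Let $D_u$ be the derivative of $V_t$ at $t=0$. It is linear in $u$. Both $V_t$ and $\bar SV_t$ are nonnegative for $t$ of either sign. Consequently,

$$D_u=(D_u)_{\bar Q},\qquad\bar SD_u\text{ vanishes wherever }\bar S\bar V\text{ does},\qquad\mathcal A(\bar VD_u^\top+D_u\bar V^\top)=u.\tag{17}$$

*Step 4: two estimates for the multipliers.* Take $j$ large and abbreviate

$$W=V^j,\qquad R=R^j,\qquad\eta=y^j-\bar y,\qquad H=\mathcal A^*(\eta).$$

Let $Q\supseteq\bar Q$ be the support of $W$. At a position of $P$ where $\bar S\bar V$ is positive, $N^j$ is positive and $W$ vanishes. Together with (16), this gives

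$$(\bar S\bar V)_Q=O,\qquad(\bar SW)_Q=(HW+R)_Q.\tag{18}$$

Put $G=(\bar SW)_{\bar Q}$ and $\lambda=1+\|\bar S\|$. Since $G\to O$, the matrix $W-G/\lambda$ is nonnegative. Copositivity of $\bar S$ yields

$$0\le\langle\bar S,(W-G/\lambda)(W-G/\lambda)^\top\rangle\le\delta(W)-\|G\|^2/\lambda.$$

By (a) at $\bar V$, we have $\|\eta\|\le c\|(HW)_{\bar Q}\|$. With (18), this gives the first estimate,

$$\|\eta\|\le c\big(\sqrt{\delta(W)}+\|R\|\big).\tag{19}$$

For $u\in\mathcal U$, (17) and (18) show that $\bar SD_u$ vanishes on $Q$, and that

$$\langle HW+R,D_u\rangle=\langle\bar SW,D_u\rangle=\langle W,\bar SD_u\rangle=0.$$

Hence $\eta^\top u=2\langle H\bar V,D_u\rangle=2\langle H(\bar V-W)-R,D_u\rangle$. This gives the second estimate,

$$|\eta^\top u|\le c\big(\|R\|+\|W-\bar V\|\,\|\eta\|\big)\|u\|\qquad\text{for all }u\in\mathcal U.\tag{20}$$

*Step 5: an error bound.* As in the analysis of Luo and Tseng [20], we use Hoffman's bound [18]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Apply it to the cone

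$$\{T\in\mathcal V:\ T=T_Q,\ (\bar ST)_Q=O\}.$$

There are only finitely many sets $Q$. By (18), we obtain $T$ in this cone such that $\Delta=W-T$ satisfies

$$\|\Delta\|\le c\|(\bar SW)_Q\|\le c(\|\eta\|+\|R\|).\tag{21}$$

We have $\langle\bar S,TT^\top\rangle=0$. So for every $y\in Y$,

$$\mathcal A(TT^\top)^\top(y-\bar y)=-\langle C-\mathcal A^*(y),TT^\top\rangle\le0,$$

that is, $\mathcal A(TT^\top)\in N_Y(\bar y)$. Thus the vector

$$u=b-\mathcal A(TT^\top)=\mathcal A(W\Delta^\top+\Delta W^\top-\Delta\Delta^\top)$$

lies in $\mathcal U$, and $\|u\|\le c\|\Delta\|$. Since $\langle W,\bar ST\rangle=0$ and $\Delta=\Delta_Q$, equation (18) gives

$$\delta(W)=\langle\bar SW,\Delta\rangle=\langle R,\Delta\rangle+\langle HW,\Delta\rangle=\langle R,\Delta\rangle+\tfrac12\eta^\top u+\tfrac12\langle H,\Delta\Delta^\top\rangle.$$

Both $W-\bar V$ and $\Delta$ tend to zero. Using first (20), and then (21) and (19), we find

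$$\delta(W)\le c\|\Delta\|\big(\|R\|+o(1)\|\eta\|\big)\le c\big(\sqrt{\delta(W)}+\|R\|\big)\big(\|R\|+o(1)\sqrt{\delta(W)}\big).$$

It follows that $\delta(V^j)\le c\|R^j\|^2$ for all large $j$.

*Step 6: the rates.* By (15), $\|R^j\|^2\le\rho_+(\delta(V^{j-1})-\delta(V^j))$. With Step 5, this gives $\delta(V^j)\le q\,\delta(V^{j-1})$ for some $q<1$ and all large $j$. Since $\|V^{j+1}-V^j\|^2\le\delta(V^j)/\rho_-$, the factors converge R-linearly. By (19), so do the multipliers.

Finally, for $t>0$ the scaling $(b,V)\mapsto(tb,\sqrt t\,V)$ maps sequences of descent steps to sequences of descent steps. So the conclusion for $b$ implies the conclusion for $tb$. If $m=1$, it therefore holds for every $b\ne0$. □

**Remark 2.3** The case $m=1$ contains all standard quadratic programs, among them the Motzkin–Straus formulation of the clique number of any graph. The optimal solution need not be unique.

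### 2.4 Limits of prescribed supports

Suppose now that the columns are confined to $\mathbb R_+^{I_1},\dots,\mathbb R_+^{I_p}$ for an arbitrary list of nonempty sets, repetitions being allowed. Define $\mathcal F$ accordingly. The setting of [5] is the case $I_1=\dots=I_p=\{1,\dots,n\}$.

**Proposition 2.1** *Suppose that some nonempty set $I$ is missing from the list. Then there is an instance with $m=1$, for which (1) and (2) are strictly feasible, such that $\delta(V^j)\ge1/(2n)$ for all $j$ along*

*(i) some sequence of descent steps for (13), with any given constant $\rho_j=\rho$, that starts without zero columns, and*

*(ii) some run of Algorithm 2.2 with $r_j=0$.*

**Proof.** Let $\ell$ be the size of $I$, and put $s(x)=\sum_{i\in I}x_i$ and $t(x)=\sum_{i\notin I}x_i$. Take the constraint $\langle J,X\rangle=1$, which makes both programs strictly feasible. Define $C$ by

$$x^\top Cx=\big(\ell-\tfrac12\big)\sum_{i\in I}x_i^2+s(x)\big(t(x)-s(x)\big).$$

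The vector with entries $1/\ell$ on $I$ and zero elsewhere shows that $z^*\le-1/(2\ell)$.

Call column $l$ *inner* if $I_l\subsetneq I$, and *outer* otherwise. As $I$ is missing, every outer column has an admissible index outside $I$. Let $\Omega$ be the compact set of all $V\in\mathcal F$ whose outer columns satisfy $t\ge s$.

An inner column $x$ has $t(x)=0$ and $s(x)^2\le(\ell-1)\sum_ix_i^2$, so $x^\top Cx\ge0$. On $\Omega$, an outer column also has $x^\top Cx\ge0$, with equality only if $s(x)=0$. Hence $\delta\ge1/(2n)$ on $\Omega$. If there is no outer column, then $\Omega=\mathcal F$ and we are done. Otherwise, note that $\Omega$ is a neighborhood in $\mathcal F$ of each point whose outer columns all satisfy $t>0=s$.

(i) Choose such a point $\bar V$ with zero inner columns. It minimizes $\delta$ on $\Omega$. Generate a sequence by solving (13) globally over $\Omega$ instead of $\mathcal F$. It satisfies (14) for $F$ equal to $\delta$ plus the indicator function of $\Omega$. By [2, Theorem 2.12], such a sequence stays in any prescribed neighborhood of a global minimizer of $F$, if it starts close enough to it. Its terms are then local minimizers of (13) on $\mathcal F$. Starting points without zero columns exist arbitrarily close to $\bar V$.

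(ii) Let $W$ minimize $f_\mu$ on $\Omega$, where $\mu>0$. An outer column with $s>0$ could be replaced by a column with the same sum and support outside $I$, which would lower $f_\mu$. A zero outer column could be replaced by $\sqrt\theta$ times a coordinate vector outside $I$, the other columns being scaled by $\sqrt{1-\theta}$. This would change $f_\mu$ by $-\mu\sqrt\theta+O(\theta)$, which is negative for small $\theta$. So all outer columns of $W$ satisfy $t>0=s$, and $W$ is a local minimizer of $f_\mu$ on $\mathcal F$. Starting in $\Omega$ and choosing such a point at every step gives the required run. □

Thus $2^n-1$ is exactly the least number of columns with prescribed supports for which Theorems 2.2 and 2.3 hold in full generality. The proposition does not exclude smaller factorizations whose supports change during the iteration, or whose starting point is specially chosen.

### 2.5 Choice of the starting point

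Theorems 2.1 and 2.3 need a feasible factor without zero columns. Let $E\in\mathcal V$ have as its columns the characteristic vectors of the sets $I$. If $X^0$ is strictly feasible for (2), then $X^0-tEE^\top\in\mathcal C^*$ for small $t>0$. Lemma 1.2, applied to $\sqrt t\,E$, gives a factor $V^0\ge\sqrt t\,E$ of $X^0$. Its columns also provide the form (6).

This construction is explicit once $X^0-tEE^\top$ has been factorized. In general that may be hard, and as in [5] we regard the starting factorization as part of the input. For a single constraint $\langle A,X\rangle=b>0$ with strictly copositive $A$, a multiple of $E$ will do.

## 3 Summary and conclusions

The convergence theorem of [5] requires global solutions of subproblems over the completely positive cone, and gives no rate. With columns attached to all $2^n-1$ supports, and with (1) strictly feasible, both restrictions can be removed.

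From a start without zero columns, linear programs of bounded size give linear convergence on every instance, together with copositive certificates. From such a start, the subproblems used in the implementation of [5] converge linearly to a global solution for almost every right-hand side, even when they are solved only to stationarity. With a vanishing linear term, stationary points give an $O(1/j)$ error for all norms admitted in [5] and from every feasible start.

The price is an exponential number of columns, which for the two iterations in $V$ space cannot be reduced as long as the supports are prescribed. We do not know whether the factor $2^n$ in the number of linear programs in Theorem 2.1 is necessary.
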